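\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\CM}{\mathfrak{D}}
\newcommand{\Risk}{\mathrm{R}}
\newcommand{\MAJ}{\mathrm{MAJ}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\Ex}{\mathbb{E}}

\title{Adversarially Robust Learning:\\ A Short Proof of Minimax Optimality and the Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

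\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two main results of \citet*{MHS22}: the global one-inclusion graph learner is minimax optimal for adversarially robust learning, and the associated dimension $\CM$ characterizes robust learnability. Optimality, with the original constants, and the $\Omega(\CM/\eps)$ lower bound both come from one short lemma that orients the graph by majority vote. The upper bound comes from a sum over held-out subsets, which takes the place of a margin theorem for boosting and a sample compression bound. The argument also improves the leading term of the upper bound from $\frac{\CM}{\eps}\log^2\frac{\CM}{\eps}$ to $\frac{\CM}{\eps}\log\frac{1}{\eps}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In adversarially robust learning, a predictor is trained on clean examples and then tested on inputs that an adversary may perturb. \citet*{MHS22} settled what can be learned in this model, and how. For every hypothesis class and every adversary, they constructed a learner that is optimal up to constant factors, and a dimension that determines the sample complexity up to logarithmic factors. This paper concerns the proofs of these results:
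\begin{center}
\emph{How little is needed to prove that this learner is optimal,\\ and that this dimension characterizes robust learning?}
\end{center}

\paragraph{Problem setup.}
Fix an instance space $\calX$, labels $\calY=\{\pm1\}$, a class $\calH\subseteq\calY^\calX$ and a perturbation set $\calU:\calX\to2^\calX$. We suppress $\calH$ and $\calU$ in the notation. A predictor $f:\calX\to\calY$ \emph{errs on} an example $a=(x,y)$ if $f(z)\ne y$ for some $z\in\calU(x)$. Its \emph{robust risk} under a distribution $P$ is $\Risk(f;P)=\Pr_{a\sim P}[f\text{ errs on }a]$. A distribution is \emph{realizable} if some $h\in\calH$ has robust risk zero, and a sample is realizable if some $h\in\calH$ errs on none of its examples. We assume that some realizable sample exists, since otherwise there is nothing to learn.

A learner $\bbA$ maps samples to predictors, and its worst-case expected robust risk is
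\[
\calE_n(\bbA)=\sup_{P\text{ realizable}}\ \Ex_{S\sim P^n}\Risk(\bbA(S);P).
\]
Let $\calM_\eps(\bbA)$ be the least $n\ge1$ with $\calE_n(\bbA)\le\eps$, and let $\calM_\eps$ be the least $n\ge1$ with $\inf_\bbA\calE_n(\bbA)\le\eps$. Let $\calM_{\eps,\delta}$ be the least $n\ge1$ at which some learner has robust risk at most $\eps$ with probability at least $1-\delta$, for every realizable $P$. The class is \emph{robustly learnable} if $\calM_\eps<\infty$ for all $\eps\in(0,1)$. Like \citet{MHS22}, we take measurability for granted.

For a random predictor $F$ with finitely many possible values, let $\MAJ(F)(z)$ be the more likely value of $F(z)$, with ties going to $+1$. By looking at a perturbation on which the vote is wrong, we see that
\begin{equation}
\label{eqn:maj}
\MAJ(F)\text{ errs on }a\quad\Longrightarrow\quad\Pr[F\text{ errs on }a]\ge\tfrac12 .
\end{equation}

\paragraph{Related work and gaps.}
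The only earlier proof of these results that we know is the original one \citep[see also][]{M23}. For optimality, it turns a learner into an orientation one vertex at a time, and then checks that no edge is claimed by both of its endpoints \citep[Lemma 4]{MHS22}. For the $\Omega(\CM/\eps)$ lower bound, it repeats the construction with most of the probability on one example of each vertex (Lemma 12 there). In that second construction the check requires adjacent vertices to select the same heavy example, which the proof does not arrange. For the upper bound, it invokes the margin guarantee of $\alpha$-Boost \citep{SF12} and a robust sample compression bound \citep{MHS19}.

Recently, \citet{M26} and \citet{HS26} showed that bagging robustly learns VC classes with sample complexity linear in the VC dimension. Their results do not imply the ones considered here, because $\CM$ can be finite when the VC dimension is infinite.

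\paragraph{Our contributions.}
In Section~\ref{sec:graph}, we recall the graph and reprove its leave-one-out bound. This step, and a compactness step in Appendix~\ref{app:compact}, follow \citet{MHS22}.

In Section~\ref{sec:optimal}, we direct each edge by a vote that depends only on what its two endpoints share (Lemma~\ref{lem:vote}). There is then no consistency to check, and optimality (Theorem~\ref{thm:optimal}) follows in a few lines, with the same hard distribution as in the original proof. Resampling is a familiar way to pass from risk bounds to leave-one-out bounds \citep{DS14,ADDST24}, and \citet{M26} combines it with \eqref{eqn:maj} to analyze bagged robust empirical risk minimizers.

In Section~\ref{sec:dimension}, we prove the characterization (Theorems~\ref{thm:qual} and~\ref{thm:quant}). The lower bound needs no second construction. It follows from Lemma~\ref{lem:vote} and a double count (Lemma~\ref{lem:pad}), in which the heavy point of \citet{EHKV89} becomes a repeated example chosen at random. This also closes the gap noted above.

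For the upper bound, we use boosting by resampling \citep{FS97} and analyze it directly (Lemma~\ref{lem:boost}). The closest work is by \citet{dCLR25}. They observed that this kind of boosting is stable under deletion of unused examples, and saved a logarithm by adapting the held-out block argument of \citet{BHMZ20}. For base classes of VC dimension $d$ and constant advantage, this gives them risk $O(d\log(m/\delta)/m)$ from $m$ examples. Here we need $\log(1/\delta)$ to enter additively. We obtain this from a one-sided form of their stability property, summed over all subsets by the binomial theorem.

Apart from Tychonoff's theorem and the inequalities of Jensen and Markov, the proofs use no outside results. We do not revisit the separate results of \citet{MHS22} on local learners and agnostic learning.

\section{The global one-inclusion graph}
\label{sec:graph}

The definitions in this section are those of \citet{MHS22}. We write $+$ and $-$ for adding an example to a multiset and for removing one copy.

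\subsection{Background: the graph and its orientations}

The vertices of the \emph{global one-inclusion graph} $G_n$ are the realizable multisets of $n$ examples. Two vertices of the form $S+(x,+1)$ and $S+(x',-1)$ are joined by one edge for each $z\in\calU(x)\cap\calU(x')$. We call this a \emph{$z$-edge} with \emph{core} $S$.

An \emph{orientation} directs each edge towards one of its endpoints. An example $a\in v$ is \emph{outgoing} at the vertex $v$ if some edge at $v$ with core $v-a$ points away from $v$. Such an example occurs only once in $v$, as otherwise the other endpoint of that edge would not be realizable. The (adversarial) \emph{out-degree} of $v$ is its number of outgoing examples. Put
\[
\kappa_n=\min_{\text{orientations of }G_n}\ \max_{v}\ (\text{out-degree of }v)\ \in\{0,1,\dots,n\}.
\]

\subsection{From an orientation to predictions}

For $n\ge2$, an orientation $\calO$ of $G_n$ defines a learner $\bbA_\calO$ on samples $S$ of size $n-1$. Given a test point $z$ and a label $y$, let $V_y$ be the set of vertices $S+(x,y)$ with $z\in\calU(x)$. Say that $y$ \emph{wins} if some $v\in V_y$ has all of its $z$-edges to $V_{-y}$ pointing towards $v$. At most one label wins, because every vertex of $V_{+1}$ has a $z$-edge to every vertex of $V_{-1}$. The prediction $\bbA_\calO(S)(z)$ is the winner, or $+1$ if there is none.

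\begin{lem}
\label{lem:loo}
Suppose that all out-degrees of $\calO$ are at most $k$. Then for every vertex $v=\{a_1,\dots,a_n\}$, there are at most $k$ indices $i$ such that $\bbA_\calO(v-a_i)$ errs on $a_i$. Consequently, $\calE_{n-1}(\bbA_\calO)\le k/n$.
\end{lem}

\begin{proof}
If $a_i=(x,y)$ is not outgoing at $v$, then on input $v-a_i$ the vertex $v$ makes $y$ win at every $z\in\calU(x)$. This proves the first claim. Next, $n$ independent examples from a realizable distribution almost surely form a vertex, and each of the $n$ leave-one-out errors has probability equal to the expected robust risk. Summing these probabilities proves the second claim.
\end{proof}

\section{Minimax optimality by voting}
\label{sec:optimal}

\begin{center}
\fbox{\parbox{0.92\linewidth}{\textbf{The learner $\bbG$} \citep{MHS22}. On a sample of size $n-1$, run $\bbA_\calO$ for a fixed orientation $\calO$ of $G_n$ whose maximum out-degree is $\kappa_n$.}}
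\end{center}

\begin{thm}[Minimax Optimality]
\label{thm:optimal}
For all $\calH$ and $\calU$, every learner $\bbA$, every $n\ge1$ and every $\eps\in(0,1)$,
\[
\calE_{2n-1}(\bbG)\le4\,\calE_n(\bbA)
\qquad\text{and}\qquad
\calM_\eps(\bbG)\le2\,\calM_{\eps/4}(\bbA)-1 .
\]
\end{thm}

The key is the following converse to Lemma~\ref{lem:loo}.

\begin{lem}[Voting]
\label{lem:vote}
Let $n\ge2$, and assign to each realizable multiset $S$ of size $n-1$ a random predictor $F_S$ with finitely many values. Then there is a vertex $v=\{a_1,\dots,a_n\}$ such that $\Pr[F_{v-a_i}\text{ errs on }a_i]\ge\frac12$ for at least $\kappa_n$ indices $i$.
\end{lem}

\begin{proof}
Direct each $z$-edge with core $S$ towards its endpoint $S+(x,y)$ with $y=\MAJ(F_S)(z)$. Some vertex $v$ has at least $\kappa_n$ outgoing examples. If $a$ is one of them, then $\MAJ(F_{v-a})$ errs on $a$, and \eqref{eqn:maj} applies.
\end{proof}

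\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Apply Lemma~\ref{lem:vote} to $G_{2n}$, with $F_S$ the output of $\bbA$ on $n$ independent uniform draws from $S$. Let $v=\{a_1,\dots,a_{2n}\}$ be the resulting vertex, and let $P$ be the uniform distribution on $v$, which is realizable. A sample $T\sim P^n$ misses index $i$ with probability $(1-\frac1{2n})^n\ge\frac12$, and conditioned on this, $\bbA(T)$ is distributed as $F_{v-a_i}$. Hence
\begin{equation}
\label{eqn:hard}
\Pr_{T\sim P^n}[\bbA(T)\text{ errs on }a_i]\ge\tfrac14
\quad\text{for at least $\kappa_{2n}$ of the $2n$ indices $i$.}
\end{equation}
Averaging over $i$ and using Lemma~\ref{lem:loo} gives $\calE_n(\bbA)\ge\frac14\cdot\frac{\kappa_{2n}}{2n}\ge\frac14\,\calE_{2n-1}(\bbG)$. For the second inequality, take $n=\calM_{\eps/4}(\bbA)$.
\end{proof}

\section{The dimension and sample complexity bounds}
\label{sec:dimension}

\subsection{The characterization}

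The dimension $\CM=\CM_\calU(\calH)$ of \citet{MHS22} is the supremum of those $n$ for which $G_n$ has a finite subgraph whose every orientation has a vertex of out-degree at least $n/3$ (with $\sup\emptyset=0$). A routine compactness argument, given in Appendix~\ref{app:compact}, shows that
\begin{equation}
\label{eqn:dim}
\CM=\sup\{n:\kappa_n\ge n/3\}.
\end{equation}
If $\CM\le1$, then $\kappa_2=0$, so by Lemma~\ref{lem:loo} a single example gives robust risk zero. We may therefore concentrate on $\CM\ge2$.

\begin{thm}[Qualitative Characterization]
\label{thm:qual}
The class $\calH$ is robustly learnable with respect to $\calU$ exactly when $\CM<\infty$.
\end{thm}

\begin{thm}[Quantitative Characterization]
\label{thm:quant}
Let $2\le\CM\le\infty$. For all $\eps,\delta\in(0,1)$,
\[
\calM_{\eps,\delta}=O\!\left(\frac{\CM}{\eps}\log\frac2\eps+\frac{\log(1/\delta)}{\eps}\right)
\qquad\text{and}\qquad
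\calM_\eps=O\!\left(\frac{\CM}{\eps}\log\frac2\eps\right).
\]
Conversely, $\calM_\eps=\Omega(\CM/\eps)$ for $\eps\le\frac13$, and $\calM_{\eps,\delta}=\Omega(\CM/\eps)$ for $\eps\le\frac15$ and $\delta\le\frac18$. All implied constants are absolute.
\end{thm}

Theorem~\ref{thm:qual} is a consequence of Theorem~\ref{thm:quant}, whose proof uses one lemma for each direction. The first says that $\kappa_n$ cannot drop by more than a constant factor as $n$ grows.

\begin{lem}[Padding]
\label{lem:pad}
If $N\ge n\ge2$, then $\kappa_N\ge\frac{n-1}{2n}\,\kappa_n$.
\end{lem}

\begin{proof}
Let $F_S$ be the output of $\bbG$ on $S$ padded with $N-n$ copies of one uniformly random member of $S$. Take $v=\{a_1,\dots,a_n\}$ from Lemma~\ref{lem:vote}, and let $v_j$ be $v$ padded with $N-n$ copies of $a_j$. Then $\bbG(v_j-a_i)$ errs on $a_i$ for at least $\kappa_n(n-1)/2$ pairs $(i,j)$. Each $v_j$ is a vertex of $G_N$, so by Lemma~\ref{lem:loo} there are at most $n\kappa_N$ such pairs.
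\end{proof}

The second lemma turns constant expected risk into small risk with high probability.

\begin{lem}[Boosting]
\label{lem:boost}
Suppose that $\calE_d(\bbW)\le\frac25$ for some learner $\bbW$ and some $d\ge1$. Then for all $\eps,\delta\in(0,1)$,
\[
\calM_{\eps,\delta}=O\!\left(\frac{d\log(2/\eps)+\log(1/\delta)}{\eps}\right)
\qquad\text{and}\qquad
\calM_\eps=O\!\left(\frac{d\log(2/\eps)}{\eps}\right).
\]
\end{lem}

\begin{proof}
Let $P$ be realizable and $S=(a_1,\dots,a_m)\sim P^m$. Give each index weight $1$, and repeat the following round $t$ times.
\begin{quote}
Draw $d$ indices independently, with probabilities proportional to their weights. Run $\bbW$ on these examples, and double the weight of every $i$ such that the result errs on $a_i$.
\end{quote}
Let $F$ be the majority vote of the $t$ predictors, and let $r=\Risk(F;P)$. Our learner is $\bbB(S)=\MAJ(F)$, where the vote is over the random draws with $S$ fixed, so $\bbB$ is deterministic. Call an index $i$ \emph{clean} if it is never drawn and $F$ does not err on $a_i$. Let $C$ be the set of clean indices, and let $b=m-|C|$.

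\emph{Most indices are clean.} Almost surely $S$ is realizable, and then each round multiplies the expected total weight by at most $7/5$. If $F$ errs on $a_i$, then $i$ ends with weight at least $2^{t/2}$, by \eqref{eqn:maj}. With $\rho=\frac{7}{5\sqrt2}<1$, it follows that
\begin{equation}
\label{eqn:fit}
\Ex[b\mid S]\le dt+m\rho^t .
\end{equation}

\emph{Clean indices act as test examples.} We claim that for every fixed $B\subseteq\{1,\dots,m\}$,
\begin{equation}
\label{eqn:holdout}
\Ex\left[(1+r)^{|B|}\,\ind\{B\subseteq C\}\right]\le1 .
\end{equation}
If $B$ contains every index, the left side is zero. Otherwise, consider a second run with the indices in $B$ deleted, and let $F'$ and $r'$ be its vote and risk. Given $S$, a sequence of draws that avoids $B$ yields the same predictors in both runs. It is at least as likely in the second run, because each drawn index has the same weight and the total weight is smaller. Since $F'$ is independent of $(a_i)_{i\in B}$, the left side of \eqref{eqn:holdout} is at most
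\[
\Ex\left[(1+r')^{|B|}\,\ind\{F'\text{ errs on no }a_i\text{ with }i\in B\}\right]
=\Ex\left[(1+r')^{|B|}(1-r')^{|B|}\right]\le1 .
\]

\emph{Summing over $B$.} By the binomial theorem, \eqref{eqn:holdout} gives $\Ex(2+r)^{m-b}\le2^m$. For $r\in[0,1]$ we have $2+r\le3$ and $1+r/2\ge3^{r/3}$, so $\Ex 3^{mr/3-b}\le1$. By Jensen's inequality, $\Delta=\Ex[mr/3-b\mid S]$ satisfies $\Ex3^\Delta\le1$. Hence $\Ex\Delta\le0$, and by Markov's inequality $\Delta\le\log_3(1/\delta)$ with probability at least $1-\delta$. Finally, by \eqref{eqn:maj} and \eqref{eqn:fit},
\[
\Risk(\bbB(S);P)\le2\Ex[r\mid S]\le6\rho^t+\frac{6(dt+\Delta)}{m}.
\]
Choose $t=O(\log(2/\eps))$ with $\rho^t\le\eps/12$. Then $m\ge12(dt+\log_3(1/\delta))/\eps$ suffices for the first bound, and $m\ge12dt/\eps$ for the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
\emph{Upper bounds.} If $\CM<\infty$, then $\kappa_{\CM+1}<(\CM+1)/3$ by \eqref{eqn:dim}, so $\calE_\CM(\bbG)\le\frac13$ by Lemma~\ref{lem:loo}. Apply Lemma~\ref{lem:boost} with $d=\CM$.

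\emph{Lower bounds.} Let $m$ be $\calM_\eps$ or $\calM_{\eps,\delta}$, and assume that it is finite. Fix any $n\ge2$ with $\kappa_n\ge n/3$. By \eqref{eqn:dim}, it suffices to show that $m=\Omega(n/\eps)$.

First let $\eps<\frac1{96}$, and put $k=\max\{m,n-1\}$. The guarantee that defines $m$ is also met with $k$ examples, since a learner may ignore some. Apply \eqref{eqn:hard} at sample size $k$. For $\calM_\eps$, it gives $\eps\ge\inf_\bbA\calE_k(\bbA)\ge\kappa_{2k}/(8k)$. For $\calM_{\eps,\delta}$, take a learner $\bbA$ that meets the guarantee and write $r=\Risk(\bbA(T);P)$. Then
\[
\eps\ \ge\ \Ex\bigl[r\,\ind\{r\le\eps\}\bigr]\ \ge\ \frac{\kappa_{2k}}{2k}\Bigl(\frac14-\delta\Bigr)\ \ge\ \frac{\kappa_{2k}}{16k}.
\]
Since $2k\ge n$, Lemma~\ref{lem:pad} gives $\kappa_{2k}\ge(n-1)/6$. In both cases, therefore, $k\ge\frac{n-1}{96\eps}>n-1$, and so $m=k\ge\frac{n-1}{96\eps}$.

Now let $\eps\ge\frac1{96}$. In the stated ranges of $\eps$ and $\delta$, some learner has expected robust risk at most $\frac25$ with $m$ examples. Lemma~\ref{lem:boost} gives $\calM_{1/100}=O(m)$, while the previous case gives $\calM_{1/100}\ge n-1$. Thus $m=\Omega(n)=\Omega(n/\eps)$.
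\end{proof}

\subsection{Examples and an open question}

\citet{MHS22} leave the range of their lower bound implicit. Two examples show that one must exclude $\CM=1$ and large $\eps$. If $\calH$ consists of the two constant predictors and $\calU(x)=\{x\}$, then $\CM=1$, but $\calM_\eps=1$ for every $\eps$. Also, for any $\calH$ and $\calU$, predicting the first training label everywhere has expected robust risk at most $2p(1-p)\le\frac12$, where $p$ is the probability of label $+1$. So $\calM_{1/2}=1$, whatever the dimension.

Theorem~\ref{thm:quant} shows that the dependence on $\CM$ is linear, but it leaves a factor $\log(1/\eps)$ between the bounds on $\calM_\eps$. By Lemma~\ref{lem:loo}, a bound $\sup_n\kappa_n=O(\CM)$ would remove this factor. We do not know whether such a bound holds.

\appendix

\section{Proof of Equation~\ref{eqn:dim}}
\label{app:compact}

Call an orientation \emph{good} if all its out-degrees are below $n/3$. We must show that $G_n$ has a good orientation if and only if each of its finite subgraphs does. Restricting an orientation cannot increase an out-degree, which gives one direction.

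For the other, the orientations of $G_n$ form a product of two-point spaces, which is compact by Tychonoff's theorem. For each finite subgraph, the orientations whose restriction to it is good form a nonempty closed set. These sets have the finite intersection property, because a finite union of finite subgraphs is finite. So some orientation lies in all of them. It is good, since the out-degree of any vertex is already witnessed by at most $n$ edges. \qed

\end{document}
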